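# MAX-MIN PIECEWISE LINEAR REGRESSION WITH SHORT MINIMA: UNIVERSAL CONSISTENCY AND EXACT RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation of a regression function of $n\ge2$ variables by a maximum of $K$ minima of $M$ linear functions is studied, with $M$ fixed and $K$ growing. Uniform approximation of all continuous functions requires $M\ge n+1$. It is proved that $M=2$ nevertheless gives a strongly universally consistent least squares estimate in every dimension. For $M=2$, the squared $L_2$ approximation error of a Lipschitz function is either $O(K^{-1/n})$ or of exact order $1/\log K$, and a support condition decides which case occurs. For $2\le M\le n$ the error is always $O((\log K)^{1-M})$. Lower bounds for all $M\ge2$ are derived from the Kakeya problem. For smooth functions they place the first order rate at $M=n+1$ and the second order rate at $M=n+2$.

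## 1. Introduction

This paper investigates how the number of linear functions under each minimum affects max-min piecewise linear regression.

Every continuous piecewise linear function is a maximum of minima of linear functions [10]. Least squares estimates of this form are analysed in [2]. The rates obtained there for general smooth functions use minima long enough to cut out a bounded cell. Algorithms for computing the estimates are designed in [3, 4]. In [4], the model is described by a configuration $(K,M)$, meaning $K$ minima of $M$ linear functions each, and its choice is singled out as important. All configurations listed there have $M\le2$, while the algorithm is applied to data with up to 11 inputs. This raises the question of what can be learned when $K$ grows and $M$ stays small.

For $M\ge n+1$, uniform approximation is classical in abstract convexity [16]. The same threshold appears for exact representation by sums of maxima [13]. For $M\le n$ there is an obstacle. Every minimum is linear along a subspace of dimension $n-M+1$, so it cannot be localized. Raising the model at one point raises it along a ridge that crosses the domain.

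We show that the unwanted parts of all ridges can be packed into a set of small measure. As a result, configurations $(K,2)$ are universally consistent in every dimension (Theorem 3). We also find the price. For each Lipschitz function that violates a simple support condition, the squared error has exact order $1/\log K$ (Theorem 1). Table 1 summarizes the dependence on $M$ (Theorems 1 and 2).

**Table 1.** Squared $L_2$ error for any $C^2$ function whose Hessian is negative definite at some point

| $M$ | Upper bound | Lower bound |
|---|---|---|
| $2$ | $C/\log K$ | $c/\log K$ |
| $3,\dots,n$ | $C(\log K)^{1-M}$ | $K^{-o(1)}$ |
| $n+1$ | $CK^{-2/n}$ | $K^{-2/n-o(1)}$ |
| $\ge n+2$ | $CK^{-4/n}$ | $K^{-4/n-o(1)}$ |

The first row and all upper bounds are unconditional. The other lower bounds use the Kakeya conjecture in dimension $\min\{M,n\}$. This is a theorem in dimensions two and three [5, 18]. A proof in dimension four is given in the preprint [15], and a proof in all dimensions is reported in [14]. We keep the conjecture as an explicit hypothesis.

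The geometry has a long history. Davies [7] showed that a planar set can be covered by lines without increasing its area; see [8] for higher dimensions and [6] for other measures. These results are qualitative. The logarithmic order for planar Kakeya sets is due to Córdoba [5] and Keich [12], and our signed sums of linear functions follow the Perron tree pattern of [12]. Logarithmic constructions in higher dimensions appear in [9] and in [1], which also treats truncated Nikodym sets. The construction below compresses flats of any dimension at all distances from their base points at once. This is what gives the exact rate.

Section 2 formulates the problem. The approximating functions are constructed in Section 3 and lower bounds are proved in Section 4. Section 5 combines these results and applies them to regression. Conclusions are drawn in Section 6.

Throughout, $n\ge2$, $\Omega=[0,1]^n$, and linear functions may have a constant term. We write $\|\cdot\|$ and $\|\cdot\|_\infty$ for the Euclidean and maximum norms, $B_\rho(a)$ for the closed Euclidean ball and $|S|$ for Lebesgue measure. Positive constants $c,C$ may change from line to line. They never depend on $K$ or on the sample size.

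## 2. Problem statement

Let $\mathcal F_{K,M}$ be the set of functions
$$\varphi=\max_{k=1,\dots,K}\psi_k,\qquad \psi_k=\min_{j=1,\dots,M}\ell_{kj},$$
where the $\ell_{kj}$ are linear on $\mathbb R^n$. These sets increase with $K$ and with $M$.

Let $(a,b)$ be a random vector in $\mathbb R^n\times\mathbb R$ with $\mathbf Eb^2<\infty$. Denote the distribution of $a$ by $\mu$ and the regression function by $f(a)=\mathbf E(b\mid a)$. Given independent copies $(a^i,b_i)$, $i=1,\dots,m$, the problem considered in [4] is
$$\text{minimize }\ \frac1m\sum_{i=1}^m\big(\varphi(a^i)-b_i\big)^2\quad\text{subject to }\varphi\in\mathcal F_{K,M}.\tag{1}$$
The minimum is attained, since the vectors of fitted values form a finite union of polyhedral cones. The corresponding approximation error for Lebesgue measure is
$$\mathcal E_{K,M}(f)=\inf_{\varphi\in\mathcal F_{K,M}}\int_\Omega(\varphi-f)^2\,da .$$

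**Definition 2.1.** Let $M\le n$. A continuous function $f$ on $\Omega$ is called *$M$-supported* if for every interior point $a$ there are a subspace $V$ of dimension $n-M+1$ and a vector $p\in V$ such that
$$f(a+v)\ge f(a)+\langle p,v\rangle\quad\text{for all }v\in V\text{ with }a+v\in\Omega.\tag{2}$$

**Remark 1.** For $M=1$ this is convexity. A convex function plus a continuous function of $M-1$ linear forms is $M$-supported. A function is not $M$-supported if, at some interior point, it has a strict local maximum or its Hessian has at least $M$ negative eigenvalues.

For $u\in\mathbb R^d$ put $\gamma_d(u)=\max\{u_1,\dots,u_d,-u_1-\dots-u_d\}$. Then
$$d^{-1}\|u\|_\infty\le\gamma_d(u)\le d\|u\|_\infty,\tag{3}$$
and $-\gamma_d$ is a minimum of $d+1$ linear functions.

## 3. Construction of approximating functions

Fix $2\le M\le n$ and $\alpha\in(0,1]$. Put $d=M-1$ and $r=n-d$, and write $a=(s,z)\in\mathbb R^r\times\mathbb R^d$. Let $\Gamma=2\exp(4r)$ and fix an integer $R\ge10$ with
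$$R^\alpha\ge2\Gamma^d.\tag{4}$$
The construction has a parameter $L\in\mathbb N$, on which the constants do not depend. For $l=1,\dots,L$ divide $[0,1]^r$ into cubes of side $R^{-l}$, called cells of level $l$, and set
$$J_l=2^{L-l}R,\qquad N=4r\sum_{l=1}^LJ_l<4rR\,2^L .$$
Let $\xi:[0,4r]\to\mathbb R^r$ be the polygonal path of unit speed through
$$0,\ e_1,\ 0,\ -e_1,\ 0,\ \dots,\ 0,\ e_r,\ 0,\ -e_r,\ 0,$$
where the $e_i$ are the coordinate vectors.

---

**Algorithm 1** Linear functions attached to a cell $Q$ of level $L$.

1: (Initialization). Let $c_l$ be the centre of the cell of level $l$ containing $Q$. Set $g_0\equiv1$, $w_0=R^{-2L}$ and $j:=0$.

2: (Sweeping). For $l=1,\dots,L$, and for each $l$ for $i=1,\dots,4rJ_l$, set $j:=j+1$ and
$$g_j(s)=1+R^l\langle\xi(i/J_l),s-c_l\rangle,\qquad w_j=\tfrac12\big(1+J_l^{-1}\big)w_{j-1}.$$
The index $j$ is said to have level $l$.

3: (Output). Return the family $\mathcal L_Q$ of all expressions
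$$\zeta=y+\sum_{j=1}^N\pm\,w_jg_j,\qquad y\in w_0\mathbb Z\cap[0,1].$$

---

We call $y$ the offset of $\zeta$. The last function of each level is identically $1$. Hence, for every index $j$ of level $l$,
$$|g_j(s)-g_{j-1}(s)|\le R^l\|s-c_l\|_\infty/J_l .\tag{5}$$
The weights do not depend on $Q$, and for $j$ of level $l$
$$w_j\le0.55\,w_{j-1},\qquad 2^jw_j\le(\Gamma/2)^lw_0 .\tag{6}$$
Since $|g_j|\le1+R^L$ on $[0,1]^r$, it follows that
$$|\zeta(s)-y|\le2R^{-L},\qquad s\in[0,1]^r.\tag{7}$$

The next two propositions show that the values of these functions fill $[0,1]$ above $Q$ and cluster in a small set away from $Q$.

**Proposition 1.** *For all $s\in Q$ and $t\in[0,1]$ there is $\zeta\in\mathcal L_Q$ with $|t-\zeta(s)|\le w_N$.*

**Proof.** We have $R^l\|s-c_l\|_\infty\le1/2$ for every $l$. Therefore $g_j(s)\ge1/2$, and (5) gives $g_{j-1}(s)\le(1+J_l^{-1})g_j(s)$ for $j$ of level $l$. This means that
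$$w_{j-1}g_{j-1}(s)\le2w_jg_j(s).$$
Choose $y$ with $|t-y|\le w_0$. Then choose the signs in turn, each equal to the sign of the current remainder. If the remainder before step $j$ has absolute value at most $w_{j-1}g_{j-1}(s)$, the one after it has absolute value at most $w_jg_j(s)$. Since $g_N=1$, the claim follows. ∎

Let $Z_Q(s)$ be the set of real numbers within $2w_N$ of some $\zeta(s)$, $\zeta\in\mathcal L_Q$. We say that $Q$ *leaves* $s\in[0,1]^r$ *at level* $l$ if $l$ is the first level with $\|s-c_l\|_\infty\ge R^{-l}$. In this case
$$\|s-c_{l'}\|_\infty\le2R^{1-l}\quad\text{for all }l'\ge l.\tag{8}$$
Let $W_l(s)\subset\mathbb R^d$ be the union of the Cartesian powers $Z_Q(s)^d$ over all $Q$ that leave $s$ at level $l$.

**Proposition 2.** *For all $s\in[0,1]^r$ and $l\le L$ one has $|W_l(s)|\le C\,\Gamma^{dl}2^{-dL}$.*

**Proof.** Let $Q$ leave $s$ at level $l$. The path $\xi$ visits all vectors $\pm e_i$, so there is a first index $j_0$ of level $l$ with $g_{j_0}(s)\le0$. By (5) and (8), an index $j$ of level $l'\ge l$ satisfies
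$$|g_j(s)-g_{j-1}(s)|\le(2R)^{l'-l+1}/J_l .\tag{9}$$
In particular, $|g_{j_0}(s)|\le2R/J_l$.

Every level has at least $4R$ indices. So if $j=j_0+i$ has level $l'$, then $l'-l\le1+i/(4R)$. Since $(2R)^{1/(4R)}\le1.1$, summing (9) gives
$$|g_{j_0+i}(s)|\le4R^2(i+1)(1.1)^i/J_l .$$
Together with (6), this yields
$$w_N\le\sum_{j=j_0}^Nw_j|g_j(s)|\le Cw_{j_0}/J_l .$$
Thus $Z_Q(s)$ lies within $Cw_{j_0}/J_l$ of the numbers $y+\sum_{j=1}^{j_0}\pm w_jg_j(s)$. There are at most $2^{j_0+1}/w_0$ of these. By (6), $Z_Q(s)$ is contained in a set of measure at most
$$C(\Gamma/2)^l/J_l\le C\,\Gamma^l2^{-L}.$$
This set depends on $Q$ only through the cell of level $l$ that contains it. By (8), at most $(4R+1)^r$ such cells occur. Taking $d$-th powers and summing over them completes the proof. ∎

**Proposition 3.** *Let $2\le M\le n$ and let $f:\Omega\to[0,1]$ satisfy $|f(a)-f(a')|\le H\|a-a'\|^\alpha$. For every probability measure $\mu$ on $\Omega$ and every $K\ge2$ there is $\varphi\in\mathcal F_{K,M}$ with $0\le\varphi\le1$ on $\mathbb R^n$ and*
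$$\int(\varphi-f)^2d\mu\le\int|\varphi-f|\,d\mu\le C(\log K)^{1-M}.$$
*The constant depends only on $n$, $\alpha$ and $H$.*

**Proof.** Take a cell $Q$ of level $L$, a tuple $\zeta\in\mathcal L_Q^d$ with vector of offsets $y$, and a vector $u\in R^{-L}w_N\mathbb Z^d$ with $\|u\|_\infty\le w_N$. The function
$$\psi(s,z)=f(c_L,y)-\frac d{w_N}\,\gamma_d\big(z-\zeta(s)-u\big)$$
is a minimum of $M$ linear functions. Let $\varphi$ be the maximum of $0$ and all these functions. Then $0\le\varphi\le1$, and the number of minima is at most
$$1+R^{rL}\big(2^{N+1}R^{2L}\cdot3R^L\big)^d\le\exp(C2^L).\tag{10}$$
We claim that $|\varphi-f|\le CD$ on $\Omega$, where
$$D(s,z)=R^{-\alpha L}+\sum_{l=1}^LR^{-\alpha l}\,\mathbf 1_{W_l(s)}(z).$$

Given $(s,z)\in\Omega$, choose $Q\ni s$. By Proposition 1 there are $\zeta$ and $u$ with $\|z-\zeta(s)-u\|_\infty\le R^{-L}w_N$. By (3) and (7), the corresponding $\psi$ satisfies $\psi(s,z)\ge f(s,z)-CR^{-\alpha L}$.

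Conversely, take any $\psi$ with $\psi(s,z)>0$. Then (3) gives $\|z-\zeta(s)\|_\infty\le2w_N$. Hence $z\in Z_Q(s)^d$ and $\|z-y\|_\infty\le4R^{-L}$. If $Q$ leaves $s$ at level $l$, then $z\in W_l(s)$, and (8) gives
$$\psi(s,z)\le f(c_L,y)\le f(s,z)+CR^{-\alpha l}.$$
If $Q$ never leaves $s$, this inequality holds with $l=L$. The claim is proved.

By Proposition 2 and (4),
$$\int_\Omega D\,da\le R^{-\alpha L}+C2^{-dL}\sum_{l\ge1}2^{-l}\le C2^{-dL}.$$

To pass to $\mu$, extend $f$ to $\mathbb R^n$ by composing it with the projection onto $\Omega$. For $v\in[0,1/2]^n$ apply the construction to $a\mapsto f(2(a-v))$, and call the result $\varphi_v$. Since $D$ does not depend on the function,
$$|\varphi_v(a/2+v)-f(a)|\le CD(a/2+v),\qquad a\in\Omega.$$
The average over $v$ of $\int D(a/2+v)\,d\mu(a)$ is at most $2^n\int_\Omega D\,da$. So for some $v$ the function $a\mapsto\varphi_v(a/2+v)$ has $L_1(\mu)$ error at most $C2^{-dL}$.

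Finally, take the largest $L$ for which the right side of (10) is at most $K$. Then $2^L\ge c\log K$. If there is no such $L$, then $K$ is bounded and $\varphi=0$ suffices. ∎

When the ridges cause no harm, simple grid constructions give polynomial rates. Parts (b) and (c) below are standard; compare [2, 16].

**Proposition 4.** *Let $f$ be Lipschitz on $\Omega$.*

*(a) If $2\le M\le n$ and $f$ is $M$-supported, then $\mathcal E_{K,M}(f)\le CK^{-1/n}$.*

*(b) $\mathcal E_{K,n+1}(f)\le CK^{-2/n}$.*

*(c) If $f\in C^2(\Omega)$, then $\mathcal E_{K,n+2}(f)\le CK^{-4/n}$.*

**Proof.** Let $H$ be a Lipschitz constant of $f$. Divide $\Omega$ into cubes of side $h=1/\lfloor K^{1/n}\rfloor$ with centres $a_k$.

(a) Let $\rho_k$ be the distance from $a_k$ to $\partial\Omega$. Take $V,p$ from (2) at $a_k$; necessarily $\|p\|\le H$. Let $\Pi$ be the orthogonal projection onto $V^\perp\cong\mathbb R^d$. For $a\in\Omega$ with $u=\Pi(a-a_k)\ne0$ put
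$$a'=\frac{\rho_k\,a+\|u\|\,(a_k-\rho_ku/\|u\|)}{\rho_k+\|u\|}.$$
Then $a'\in\Omega\cap(a_k+V)$ and $\|a'-a\|\le\sqrt n\,\|u\|/\rho_k$. Applying (2) with $v=a'-a_k$ gives
$$f(a_k)+\langle p,a-a_k\rangle\le f(a)+2H\sqrt n\,\|u\|/\rho_k,$$
and this also holds for $u=0$. So for a suitable $C$ the function
$$\psi_k(a)=f(a_k)+\langle p,a-a_k\rangle-C\rho_k^{-1}\gamma_d\big(\Pi(a-a_k)\big)$$
does not exceed $f$ on $\Omega$. On its own cube it is within $Ch/\rho_k$ of $f$. Summing over layers of cubes, the error is at most $C\sum_kh^n(h/\rho_k)^2\le Ch$.

(b) For large $C$, the function $f(a_k)-C\gamma_n(a-a_k)$ does not exceed $f$ on $\Omega$, and it is within $O(h)$ of $f$ on its own cube.

(c) Use
$$\psi_k(a)=f(a_k)+\langle\nabla f(a_k),a-a_k\rangle-C\max\{0,\gamma_n(a-a_k)-nh\}.$$
The last term vanishes on the cube of $a_k$. For large $C$ it dominates the Taylor remainder when $\|a-a_k\|_\infty\ge2n^2h$. Hence $|\max_k\psi_k-f|=O(h^2)$ on $\Omega$. ∎

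## 4. Lower bounds

Let $M\ge2$, $d=M-1$ and $0<\delta\le1/2$. A $\delta$-tube with slope $v\in\mathbb R^d$ and intercept $\beta\in\mathbb R^d$ is the set
$$T=\{(\tau,w)\in[0,1]\times\mathbb R^d:\ \|w-\beta-\tau v\|_\infty\le\delta\}.$$
Define
$$\kappa_M(\delta)=\inf\frac{|\bigcup T|}{\sum|T|}\in(0,1].$$
The infimum is over nonempty families whose slopes lie in $[0,1]^d$ and are $\delta$-separated in the maximum norm. The Kakeya conjecture in dimension $M$ is the following statement.

$(\mathrm K_M)$ *Every compact subset of $\mathbb R^M$ containing a unit segment in each direction has Hausdorff dimension $M$.*

Statement $(\mathrm K_2)$ is classical, and $(\mathrm K_3)$ is [18, Theorem 1.1]. In the next proposition, part (a) is Córdoba's bound [5] and part (b) is a standard discretization. We give proofs for our normalization.

**Proposition 5.** *(a) $\kappa_2(\delta)\ge c/\log(1/\delta)$.*

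*(b) If $(\mathrm K_M)$ holds, then $\kappa_M(\delta)=\delta^{o(1)}$ as $\delta\to0$.*

**Proof.** (a) Planar tubes with slopes $v\ne v'$ meet in area at most $8\delta^2/|v-v'|$. Hence $\int(\sum\mathbf 1_T)^2\le C\log(1/\delta)\sum|T|$. The Cauchy–Schwarz inequality gives the claim.

(b) Assume that $\kappa_M(\delta)<\delta^{2\varepsilon}$ for some $\varepsilon>0$ and arbitrarily small $\delta$. Take a family of $\nu$ tubes that witnesses this, and divide $[0,1)^d$ into cells of side $1/q$, where $q=\lceil1/\delta\rceil$.

A shear $(\tau,w)\mapsto(\tau,w+\tau v')$ preserves volume and translates slopes. For $v'$ uniform in $[-2,2]^d$, a given cell centre is within $\delta$ of a translated slope with probability at least $c\nu\delta^d$. So some $C\log(1/\delta)/(\nu\delta^d)$ sheared copies of the family serve all cells. Their union has volume at most $C\delta^{2\varepsilon}\log(1/\delta)$. Reducing the intercepts modulo $\mathbb Z^d$ increases this by at most a constant factor, because the slopes are bounded.

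Thus, for arbitrarily large $q$, there is a map $\beta_q:[0,1)^d\to[0,1]^d$, constant on the cells, such that the segments $\{(\tau,\beta_q(v)+\tau v):0\le\tau\le1\}$ together are covered by $q^{M-\varepsilon}$ cubes of side $1/q$.

Choose such numbers $q_k\ge2$ with $q_k\ge p_{k-1}$, where $p_k=q_1\cdots q_k$ and $p_0=1$. Put
$$\beta(v)=\sum_{k\ge1}p_{k-1}^{-1}\,\beta_{q_k}(p_{k-1}v \bmod 1).$$
On a cell of side $1/p_{k-1}$ the first $k-1$ terms are constant, and the terms after the $k$-th add at most $2/p_k$ to each coordinate. So the segments defined by $\beta$ are covered by
$$Cp_{k-1}^Mq_k^{M-\varepsilon}\le Cp_k^{M-\varepsilon/2}$$
cubes of side $1/p_k$. The closure of their union has Hausdorff dimension at most $M-\varepsilon/2$. Finitely many rotated copies of it contradict $(\mathrm K_M)$. ∎

Next, we pass from tubes in $\mathbb R^M$ to ridges in $\mathbb R^n$. We use slicing and the projective transformation that relates the Kakeya and Nikodym problems [17].

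**Proposition 6.** *Let $2\le M\le n$, $0<\eta\le1$, $0<\delta\le1/2$, and let $S\subset\mathbb R^n$ be compact. Let $G$ be the set of points $a$ for which there are a subspace $V$ of dimension $n-M+1$ and $v\in V$ with $\eta\le\|v\|\le1/\eta$ such that*
$$a+u+v'\in S\quad\text{whenever }\|u\|\le n\delta\text{ and }v'\in V\cap B_\eta(v).$$
*Then $|G|\le C|S|/\kappa_M(\delta)$, where $C$ depends only on $n$ and $\eta$.*

**Proof.** For an admissible pair $(V_0,v_0)$ put
$$e=v_0/\|v_0\|,\qquad Y=V_0^\perp\cong\mathbb R^d,\qquad t_0=\|v_0\|,\qquad t_1=t_0+\eta/2 .$$
For each pair $(V,v)$ close to it there is $\beta\in Y$, $\|\beta\|\le1$, with $t(e+\beta)\in V\cap B_\eta(v)$ for all $t\in[t_0,t_1]$. The admissible pairs form a compact set. So it suffices to fix $e,Y,t_0,t_1$ and to estimate the closed set $G'$ of points $a$ such that, for some $\beta\in Y$ with $\|\beta\|\le1$,
$$a+t(e+\beta)+u\in S\quad\text{for }t\in[t_0,t_1],\ u\in Y,\ \|u\|_\infty\le\delta.\tag{11}$$

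Use orthonormal coordinates along $e$, along $Y$ and along the remaining $n-M$ directions. Condition (11) involves only points at bounded distance from $a$. By splitting $G'$ along unit cubes, we may therefore assume that it lies in one of them.

Fix the last $n-M$ coordinates and let $S'\subset\mathbb R\times\mathbb R^d$ be the section of $S$. Fix also the first coordinate and let $A$ be the section of $G'$. After a translation, this coordinate is $0$ and $A\subset[0,1]^d$. A maximal $\delta$-separated subset of $A$ has at least $|A|/(2\delta)^d$ points. For each such point $y$, the set $S'$ contains
$$\{(t,\,y+t\beta+u):\ t_0\le t\le t_1,\ \|u\|_\infty\le\delta\},\tag{12}$$
with $\beta$ depending on $y$. Put $\lambda=1/t_0-1/t_1$ and consider the map
$$(t,z)\mapsto(\tau,w)=\Big(\frac{1/t-1/t_1}{\lambda},\ \frac z{\lambda t}\Big).$$
Its Jacobian determinant is bounded for $t_0\le t\le t_1$. It takes the points of (12) to
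$$w=\tau y+\frac y{\lambda t_1}+\frac\beta\lambda+\frac u{\lambda t},\qquad0\le\tau\le1 .$$
Since $\lambda t\le1$, the image contains a $\delta$-tube with slope $y$. Hence $\kappa_M(\delta)|A|\le C|S'|$. Integration over the fixed coordinates completes the proof. ∎

**Proposition 7.** *Let $2\le M\le n$, and let $f$ be continuous on $\Omega$ and not $M$-supported. There are $\eta\in(0,1]$ and $c_1,c_2>0$ such that, for all $K$ and all $\varphi\in\mathcal F_{K,M}$,*
$$\big|\{a\in\Omega:|\varphi(a)-f(a)|\ge\eta\}\big|\ge c_1\kappa_M(c_2/K).\tag{13}$$
*If $\|\nabla\ell_{kj}\|\le\Lambda$ for all $k,j$, where $\Lambda\ge1$, then (13) also holds with $\Lambda$ in place of $K$.*

**Proof.** Let $a_0$ be an interior point at which (2) fails for all $V$ and $p$. We first show that there is $\eta>0$ with the following property. For each $V$ and $p\in V$ there is $v\in V$ with $\eta\le\|v\|\le1/\eta$ such that
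$$a+v'\in\Omega,\qquad f(a_0)+\langle p,v'\rangle\ge f(a+v')+4\eta\tag{14}$$
for all $a\in B_\eta(a_0)$ and $v'\in V\cap B_\eta(v)$.

Choose $\rho$ with $B_{2\rho}(a_0)\subset\Omega$. If $\|p\|$ exceeds a large constant, then $v=\rho p/\|p\|$ works for every $\eta\le\rho/2$. The other pairs $(V,p)$ form a compact set. For each of them some $v\ne0$ violates (2). After shortening $v$ slightly, $a_0+v$ is an interior point. By continuity, (14) holds with a common $\eta$ for all nearby pairs, with $v$ replaced by its projection onto the nearby subspace. A finite subcover gives the required $\eta$.

Let $S$ be the set in (13). Fix a ball $B\subset B_{\eta/2}(a_0)$ on which $f\ge f(a_0)-\eta$. We may assume that $|S|\le|B|/2$, since $\kappa_M\le1$. On $B\setminus S$ we have $\varphi\ge f(a_0)-2\eta$, so this set is covered by the convex sets
$$A_k=\{a\in B_\eta(a_0):\ \psi_k(a)\ge f(a_0)-3\eta\}.$$
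Each $A_k$ has bounded surface area, so its points within $n\delta$ of its boundary have measure at most $C\delta$. Take $\delta=c_2/K$ with $c_2$ small. Then the points $a$ with $B_{n\delta}(a)\subset A_k$ for some $k$ have measure at least $|B|/4$. If the gradients are bounded by $\Lambda$, every point of $B\setminus S$ has this property for $\delta=c_2/\Lambda$.

Take such $a$ and $k$. There is a subspace $V$ of dimension $n-M+1$ on which the $M$ gradients $\nabla\ell_{kj}$ have a common projection $p$. Choose $v$ as in (14). For $\|u\|\le n\delta$ and $v'\in V\cap B_\eta(v)$,
$$\varphi(a+u+v')\ge\psi_k(a+u)+\langle p,v'\rangle\ge f(a+u+v')+\eta .$$
Proposition 6 now gives $|B|/4\le C|S|/\kappa_M(\delta)$. ∎

The same geometric estimate, used at a small scale, shows that the exponents in Proposition 4(b) and (c) cannot be improved even for a fixed smooth function.

**Proposition 8.** *Assume $(\mathrm K_n)$. Let $f\in C^2(\Omega)$ have a negative definite Hessian at some point, and let $M\ge n+1$ be fixed. Put $\sigma=1$ if $M=n+1$ and $\sigma=2$ otherwise. Then $\mathcal E_{K,M}(f)\ge K^{-2\sigma/n-o(1)}$.*

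**Proof.** Choose a ball $B=B_\rho(a_0)$ and $c_0>0$ such that $B_{5\rho}(a_0)\subset\Omega$ and all eigenvalues of the Hessian are at most $-2c_0$ on this larger ball. Fix $\theta>0$ and put
$$h=K^{-1/n-\theta},\qquad\varepsilon=h^\sigma K^{-\theta},\qquad\delta=\varepsilon^nK^{-2}.$$
Assume that $\int_\Omega(\varphi-f)^2da\le\varepsilon^2|B|/2$ for some $\varphi\in\mathcal F_{K,M}$. Since $\theta$ is arbitrary, it suffices to reach a contradiction for all large $K$.

We have $\varphi\ge f-\varepsilon$ on at least half of $B$. Cover $B$ by $O(\varepsilon^{-n})$ cubes $Q$ of side $\varepsilon$, and let $P_{kj}$ be the polyhedron on which $\psi_k=\ell_{kj}$. Then at least half of $B$ is covered by the $O(K\varepsilon^{-n})$ convex sets
$$A=\{a\in Q\cap B\cap P_{kj}:\ \ell_{kj}(a)\ge\min\nolimits_Qf-\varepsilon\}.$$
After discarding measure $O(K\varepsilon^{-n}\delta)=o(1)$, each covered point $a$ satisfies $B_{n\delta}(a)\subset A$ for one of these sets. It then belongs to
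$$P=\{a':B_{n\delta}(a')\subset P_{kj}\},$$
a polyhedron defined by $M-1$ inequalities.

Let $e$ be a unit vector and put $\lambda=\langle\nabla\ell_{kj}-\nabla f(a),e\rangle$. If $a+te\in P$, $|t|\le3\rho$ and $\|u\|\le n\delta$, then $\varphi\ge\ell_{kj}$ at $a+u+te$. Since $\ell_{kj}(a+u)\ge f(a)-C\varepsilon$, Taylor's formula gives
$$(\varphi-f)(a+u+te)\ge\lambda t+c_0t^2-C\varepsilon.\tag{15}$$

*Case $M\ge n+2$.* The polytope $P\cap\Omega$ has at most $\nu=\nu(n,M)$ vertices. Write $a$ as their convex combination and let $p$ be a vertex of weight at least $1/\nu$. Then $a\pm(p-a)/\nu\in P$. Discard the points within $3\nu h$ of a vertex of any of these polytopes; their measure is $O(Kh^n)=o(1)$. For each remaining $a$ there is $e$ with $a+te\in P$ for $|t|\le3h$. Choose the sign of $e$ so that $\lambda\ge0$. The right side of (15) is then at least $ch^2$ for $h\le t\le3h$.

*Case $M=n+1$.* Now $P$ is defined by $n$ inequalities. If their normals are linearly dependent, take $e$ orthogonal to all of them. Otherwise $P$ is a cone with an apex $p$. We discard the points within $3h$ of an apex, again of measure $o(1)$, and take $e=(a-p)/\|a-p\|$. In both situations $a+te\in P$ for all $t\ge-3h$. If $\lambda\le-c_0\rho/2$, the right side of (15) is at least $ch$ for $-3h\le t\le-h$. Otherwise it is at least a positive constant for $\rho\le t\le3\rho$.

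In both cases, for a set of points $a$ of measure at least $|B|/2-o(1)$, there are a unit vector $e$ and $\Delta\in\{h,\rho\}$ such that the $n\delta$-neighbourhood of $\{a+te:\Delta\le t\le3\Delta\}$ lies in
$$S=\{a'\in\Omega:\varphi(a')-f(a')\ge ch^\sigma\}.$$
Chebyshev's inequality gives $|S|\le CK^{-2\theta}$. Dilate by $1/\Delta$ and apply Proposition 6 with $n$ in place of $M$, $\eta=1/2$ and $v=2e$. By Proposition 5(b), these points have measure at most
$$C|S|\big(\kappa_n(\delta/h)^{-1}+\kappa_n(\delta/\rho)^{-1}\big)\le K^{-2\theta+o(1)}.$$
This tends to zero, which is a contradiction. ∎

## 5. Rates of approximation and estimation

We can now state the main results.

**Theorem 1.** *Let $2\le M\le n$ and let $f$ be Lipschitz on $\Omega$. If $f$ is $M$-supported, then $\mathcal E_{K,M}(f)=O(K^{-1/n})$. Otherwise, for all $K\ge2$,*
$$c\,\kappa_M(c_2/K)\le\mathcal E_{K,M}(f)\le C(\log K)^{1-M}.\tag{16}$$
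*In particular, in every dimension $n\ge2$, a Lipschitz function that is not $2$-supported satisfies*
$$\frac c{\log K}\le\mathcal E_{K,2}(f)\le\frac C{\log K}.$$

**Proof.** The first claim is Proposition 4(a). The bounds (16) follow from Proposition 7 and, after rescaling the values of $f$, from Proposition 3. For $M=2$ apply Proposition 5(a). ∎

**Remark 2.** On $[0,1]^2$ the function $\min\{a_1,a_2,\tfrac32-a_1-a_2\}$ has configuration $(1,3)$ and a strict interior maximum. With $M=2$ it can be approximated to any squared error $\varepsilon>0$, and the least possible $K$ is $\exp(\Theta(1/\varepsilon))$. By Proposition 7, some slope must then be at least $\exp(c/\varepsilon)$, and the uniform error stays above a fixed constant.

**Theorem 2.** *Let $f\in C^2(\Omega)$ have a negative definite Hessian at some point, and fix $M\ge2$. If $\min\{M,n\}\ge4$, assume the Kakeya conjecture in dimension $\min\{M,n\}$. Then $\mathcal E_{K,M}(f)\to0$ and*
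$$\lim_{K\to\infty}\frac{-\log\mathcal E_{K,M}(f)}{\log K}=\begin{cases}0,&M\le n,\\ 2/n,&M=n+1,\\ 4/n,&M\ge n+2.\end{cases}$$

**Proof.** For $M\le n$ use Remark 1, Theorem 1 and Proposition 5. For $M\ge n+1$ use Propositions 4 and 8. ∎

We return to Problem (1). Let $\varphi_m$ be a measurably chosen global minimizer over $\mathcal F_{K_m,M}$, truncated to $[-t_m,t_m]$. We take $K_m=\lceil m^\theta\rceil$ with a fixed $\theta\in(0,1)$.

**Theorem 3.** *Let $2\le M\le n$.*

*(a) If $t_m=\log m$, then $\int(\varphi_m-f)^2d\mu\to0$ almost surely for every distribution of $(a,b)$ with $\mathbf Eb^2<\infty$.*

*(b) Let $a\in\Omega$ and $|b|\le t-1$ almost surely, let $f$ be Hölder continuous, and take $t_m=t$. Then*
$$\mathbf E\int(\varphi_m-f)^2d\mu\le C(\log m)^{1-M}.$$

*(c) In the setting of (b), let $M=2$, let $\mu$ have a density bounded away from zero on $\Omega$, and assume that $f$ is not $2$-supported. Then for every sample*
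$$\int(\varphi_m-f)^2d\mu\ge c/\log m .$$
*This lower bound holds for every function in $\mathcal F_{K,2}$, truncated at level $t$ or not, provided $K$ is bounded by a fixed power of $m$.*

**Proof.** The subgraph of a function in $\mathcal F_{K_m,M}$ is a union of $K_m$ intersections of $M$ halfspaces in $\mathbb R^{n+1}$. Hence these subgraphs have VC dimension $V_m=O(m^\theta\log m)$.

(a) By [11, Theorem 10.2], it is enough to verify two conditions. The first is
$$\inf\Big\{\int(\varphi-f)^2d\mu:\ \varphi\in\mathcal F_{K_m,M},\ \sup|\varphi|\le t_m\Big\}\to0 .\tag{17}$$
The second is that, for $b$ truncated at any fixed level, the difference between the empirical and expected squared losses tends to zero almost surely, uniformly over the truncated class.

By [11, Theorems 9.1 and 9.4], for large $m$ this uniform difference exceeds $\varepsilon$ with probability at most
$$C(Ct_m^2/\varepsilon)^{CV_m}\exp(-cm\varepsilon^2/t_m^4).$$
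These bounds are summable in $m$, which gives the second condition.

For (17), approximate $f$ in $L_2(\mu)$ by a bounded Lipschitz function $g$. Choose a cube whose complement has arbitrarily small $\mu$-measure. After rescaling, Proposition 3 approximates $g$ arbitrarily well on this cube by functions of $\bigcup_K\mathcal F_{K,M}$ that are bounded by $\sup|g|$ on all of $\mathbb R^n$. Since $K_m\to\infty$ and $t_m\to\infty$, (17) follows.

(b) For bounded responses, [11, Theorem 11.5] gives
$$\mathbf E\int(\varphi_m-f)^2d\mu\le\frac{CV_m\log m}m+2\inf_{\varphi\in\mathcal F_{K_m,M}}\int(\varphi-f)^2d\mu .$$
The first term is $O(m^{\theta-1}\log^2m)$. The second is $O((\log m)^{1-M})$ by Proposition 3.

(c) We have $|f|\le t-1$ on $\Omega$. Since $\eta\le1$, truncation at level $t$ preserves the inequality $|\varphi-f|\ge\eta$. Propositions 7 and 5(a) complete the proof. ∎

**Remark 3.** The lower bounds concern the function class. They apply to the output of any solver, including the DC algorithm of [4] with $K$ selected by validation. Parts (a) and (b) of Theorem 3 concern global minimizers, and no such claim is made for critical points.

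**Remark 4.** For $3\le M\le n$ we have not proved that the power of the logarithm in (16) is optimal. By (16), this would follow from the bound $\kappa_M(\delta)\ge c\,(\log(1/\delta))^{1-M}$.

## 6. Conclusions

Two linear functions under each minimum are enough for universal consistency of max-min regression in any dimension. However, unless the regression function satisfies the support condition of Definition 2.1, this choice is very slow. In the setting of Theorem 3(c) the risk has exact order $1/\log m$, however smooth the function is and however well the optimization problem is solved.

For a smooth function with a nondegenerate local maximum, polynomial approximation rates begin at $M=n+1$ and the second order rate begins at $M=n+2$. No larger fixed $M$ improves the exponent. These statements rest on established results for $n\le3$ and on the Kakeya conjecture for larger $n$. When no structure of a smooth regression function is known, they point to fixing $M=n+2$ and selecting only $K$ from the data.

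## REFERENCES

[1] I. Altaf, On the measure of neighborhoods of Kakeya and truncated Nikodym sets, preprint, arXiv:2611.30622, 2026.

[2] A. M. Bagirov, C. Clausen and M. Kohler, Estimation of a regression function by maxima of minima of linear functions, *IEEE Transactions on Information Theory*, 55 (2009), 833–845.

[3] A. M. Bagirov, C. Clausen and M. Kohler, An algorithm for the estimation of a regression function by continuous piecewise linear functions, *Computational Optimization and Applications*, 45 (2010), 159–179.

[4] A. Bagirov, S. Taheri and S. Asadi, A difference of convex optimization algorithm for piecewise linear regression, *Journal of Industrial and Management Optimization*, 15 (2019), 909–932.

[5] A. Córdoba, The Kakeya maximal function and the spherical summation multipliers, *American Journal of Mathematics*, 99 (1977), 1–22.

[6] M. Csörnyei, How to make Davies' theorem visible, *Bulletin of the London Mathematical Society*, 33 (2001), 59–66.

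[7] R. O. Davies, On accessibility of plane sets and differentiation of functions of two real variables, *Proceedings of the Cambridge Philosophical Society*, 48 (1952), 215–232.

[8] K. J. Falconer, Sets with prescribed projections and Nikodym sets, *Proceedings of the London Mathematical Society*, 53 (1986), 48–64.

[9] R. J. Fernández-Delgado and M. de la Salle, A construction of Kakeya sets in arbitrary dimension, preprint, arXiv:2607.14824, 2026.

[10] V. V. Gorokhovik, O. I. Zorko and G. Birkhoff, Piecewise affine functions and polyhedral sets, *Optimization*, 31 (1994), 209–221.

[11] L. Györfi, M. Kohler, A. Krzyżak and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*, Springer, 2002.

[12] U. Keich, On $L^p$ bounds for Kakeya's maximal function and the Minkowski dimension in $\mathbb R^2$, *Bulletin of the London Mathematical Society*, 31 (1999), 213–221.

[13] C. Koutschan, A. Ponomarchuk and J. Schicho, Representing piecewise-linear functions by functions with minimal arity, preprint, arXiv:2406.02421, 2024.

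[14] N. Kulkarni, A Kakeya estimate for sticky sets using a planebrush, preprint, arXiv:2611.41538, 2026.

[15] OpenAI, Every four-dimensional Kakeya set has full Hausdorff dimension, preprint, github.com/openai/math, 2026.

[16] A. M. Rubinov, *Abstract Convexity and Global Optimization*, Kluwer, Dordrecht, 2000.

[17] T. Tao, The Bochner–Riesz conjecture implies the restriction conjecture, *Duke Mathematical Journal*, 96 (1999), 363–375.

[18] H. Wang and J. Zahl, Volume estimates for unions of convex sets, and the Kakeya set conjecture in three dimensions, preprint, arXiv:2502.17655, 2025.
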